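# Convergence rate of the direct extension of ADMM under gradual penalty tuning: a lower bound and a threshold of order 1/m

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Yuan proved that the direct extension of the alternating direction method of multipliers (e-ADMM) has an ergodic $O(1/t)$ rate when $m-2$ of its $m$ functions are strongly convex and the penalty is a small constant. We ask whether tuning the penalty can improve this rate. Call a tuning rule $\delta$-gradual if it keeps $\beta_{k+1}\ge\delta\beta_k$. For $\delta\le1/2$ and $m\ge3\lceil8/\delta\rceil+4$, every deterministic $\delta$-gradual rule that sees the past iterates has worst-case dual gap $\Omega(1/t)$ at the last iterate. This holds even when all functions are strongly convex and all coefficient matrices are identities; the dimension grows with $t$. If the penalties are $O(t)$, the bound also holds for every weighted average of the iterates. Conversely, when all functions are strongly convex, an explicit $1/(2m)$-gradual schedule attains the last-iterate rate $O(t^{-1.2715})$ for a prescribed number $t$ of iterations. For large $m$, accelerating the last-iterate dual gap therefore requires cuts of the penalty by a factor of order $m$ in a single iteration, and such cuts suffice.

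## 1 Introduction

Our model is the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

with convex functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$, nonempty closed convex sets $\mathcal X_i$, matrices $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Its augmented Lagrangian is

$$\mathcal L_\beta(x,z)=\theta(x)-\Big\langle z,\sum_iA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

With a penalty $\beta_k>0$, iteration $k\ge1$ of e-ADMM reads

$$\begin{cases}x_i^k=\arg\min\{\mathcal L_{\beta_k}(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\dots,x_m^{k-1},z^{k-1})\mid x_i\in\mathcal X_i\},& i=1,\dots,m,\\ z^k=z^{k-1}-\beta_k\big(\sum_iA_ix_i^k-b\big).\end{cases}\tag{1.2}$$

For $m\ge3$ this scheme can fail to converge [5, 17]. A small constant penalty restores convergence if all functions are strongly convex [7], if $m-1$ of them are [10], or if $m=3$ and one of them is [4]. Tao and Yuan [13] treated $m-2$ strongly convex functions for every $m$ and obtained an ergodic $O(1/t)$ rate. They also remarked that the restriction on the penalty is conservative, and that relaxing it can give faster convergence in practice.

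For two blocks there is theory to support such tuning. Under strong convexity or smoothness assumptions, varying the penalty gives ADMM and its linearized form ergodic $O(1/t^2)$ rates [14, 16]. In practice the penalty is usually changed gradually. Continuation only increases it, and residual balancing [8], in the form recommended in [3], doubles or halves it according to the current residuals.

Can any such rule improve on $O(1/t)$ when there are many blocks? The answer depends on how quickly the penalty is allowed to fall. Suppose all $\theta_i$ are strongly convex, and call a rule *$\delta$-gradual* if it always keeps $\beta_{k+1}\ge\delta\beta_k$.

- If $\delta\le1/2$ and $m\ge3\lceil8/\delta\rceil+4$, no deterministic $\delta$-gradual rule based on the past iterates has a worst-case last-iterate dual gap of smaller order than $1/t$ (Theorem 3.1). A constant penalty attains this order (Theorem 4.1). For $m\ge52$ the bound covers all nondecreasing rules and all rules that at most halve the penalty.
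- If the penalties are also $O(t)$, the lower bound holds for the ergodic gap of [13] with arbitrary averaging weights, and for the feasibility violation of every iterate.
- If $\delta\le1/(2m)$, a schedule fixed in advance for $t$ iterations attains $O(t^{-\alpha})$, where $\alpha=\log_2(1+\sqrt2)>1.2715$ (Theorem 4.2).

The hard instances satisfy the assumptions of Theorems 3.1 and 4.1 of [13], so the lower bound also applies to that larger class of problems.

The closest earlier work concerns gradient descent. Altschuler and Parrilo [2] obtained the exponent $\alpha$ with their silver stepsizes. Section 4.3 uses their recursive gluing, in a form close to the composition rules of [6, 19]. Silver stepsizes have also served as relaxation parameters for the proximal point and Douglas–Rachford methods [1, 15]. Lower bounds for predetermined stepsizes were proved in [9, 11, 18]. From [11, 18] we take the idea of following an affine piece until a long step sends the iterate into a new orthogonal direction. Building the instance in response to the algorithm is the resisting oracle technique of [12].

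Two further ingredients are needed here. First, a Gauss–Seidel sweep can amplify an error for as long as the penalty stays large, and a gradual rule needs many iterations to bring it down. Second, we spread the amplified error over all time scales, so that the construction needs no knowledge of future penalties.

Section 2 fixes the setting. Section 3 proves the lower bound, which is the main result. Section 4 proves the two upper bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $r^k=\sum_iA_ix_i^k-b$. The dual problem is to minimize the convex function

$$d(z)=\sum_{i=1}^m\chi_i(z)-\langle z,b\rangle,\qquad \chi_i(z)=\max_{x_i\in\mathcal X_i}\{\langle z,A_ix_i\rangle-\theta_i(x_i)\}.$$

Its minimum is $d^*$, and $d(z)-d^*$ is the *dual gap*. The segment from $0$ to a vector $y$ is denoted by $[0,y]$.

### 2.2 Assumptions

**Assumption 2.1.** Each $\theta_i$ is strongly convex with modulus $\mu_i>0$. The Lagrangian $\mathcal L_0$ has a saddle point $(x^*,z^*)$. The starting point $x^0$ minimizes $\mathcal L_0(\cdot,z^0)$ over $\mathcal X_1\times\dots\times\mathcal X_m$.

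Under this assumption $\nabla\chi_i$ is Lipschitz with constant $\|A_i\|^2/\mu_i$. We set

$$L=\sum_{i=1}^m\|A_i\|^2/\mu_i,\qquad R_0=\|z^0-z^*\|.$$

**Assumption 2.2.** The penalty $\beta_k$ is a deterministic function of the iterates $(x^j,z^j)$ with $j<k$, the number $t$ of iterations, and the data $\theta_i,A_i,b$. It satisfies $\beta_k\ge\delta\beta_{k-1}$ for $k\ge2$.

Thus the rule may use residuals and objective values, and it may raise the penalty arbitrarily. It learns about the sets $\mathcal X_i$ only through the iterates.

### 2.3 Optimality conditions of the subproblems

Put $g_i^0=z^0$ and, for $k\ge1$,

$$g_i^k=z^k+\beta_k\sum_{j>i}A_j(x_j^k-x_j^{k-1}).\tag{2.1}$$

Given the multiplier update, the optimality condition of the $i$-th subproblem in (1.2) is

$$x_i^k=\arg\max\{\langle g_i^k,A_ix_i\rangle-\theta_i(x_i)\mid x_i\in\mathcal X_i\}.\tag{2.2}$$

The subproblems have unique solutions. Hence any sequence that satisfies (2.2) and the multiplier update is the e-ADMM sequence. For $k=0$, (2.2) is the condition on $x^0$ in Assumption 2.1.

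### 2.4 An elementary lemma

Fix $\delta\in(0,1/2]$ and put

$$N=\lceil8/\delta\rceil,\qquad\gamma=1-0.16\,\delta,\qquad\nu=\gamma^{1/N},\qquad\kappa=\nu^{-1}\cos\frac{\pi}{2N}-1 .$$

Since $\cos^N\frac\pi{2N}\ge1-\frac{\pi^2}{8N}>\gamma$, we have $\kappa>0$.

Identify the plane with $\mathbb C$. The *arc* of radius $U>0$ and angle $\psi\in(0,\pi/2]$ is the polygon with vertices $p_j=U\nu^j e^{\mathrm ij\psi/N}$, $j=0,\dots,N$. It ends at distance $\gamma U$ from the origin. Define the angle $\psi_\delta$ by $\gamma(1+\delta)\cos\psi_\delta=\delta$.

**Lemma 2.1.** The edges $a_j=p_{j-1}-p_j$ of an arc satisfy

$$\operatorname{Re}a_j\ge0,\qquad\langle a_j,p_j\rangle\ge\kappa|a_j|^2,\qquad\langle a_j,p_j-p_N\rangle\ge0.\tag{2.3}$$

If $\psi=\psi_\delta$, then also $\operatorname{Im}a_j\le0$. Moreover,

$$\gamma^4\big(\gamma^2(1+\delta)^2-\delta^2\big)\ge1+\delta/5.\tag{2.4}$$

*Proof.* The real part decreases along the arc, which is the first inequality. Let $\phi=\psi/N$. Then $a_j=p_j(A-\mathrm iB)$, where $A=\nu^{-1}\cos\phi-1\ge\kappa$, $B=\nu^{-1}\sin\phi>0$ and $A^2+B^2\le1$. This gives the second inequality. With $\zeta=(N-j)\phi$,

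$$\langle a_j,p_N\rangle=\nu^{N-j}(A\cos\zeta-B\sin\zeta)|p_j|^2\le A|p_j|^2,$$

which gives the third.

For $\psi=\psi_\delta$ we have $2\delta/3\le\cos\psi\le0.37$. Hence $\psi>1$ and $\sin\phi\ge0.9/N$. Therefore

$$\nu\,\frac{\operatorname{Im}p_{j-1}}{\operatorname{Im}p_j}=\cos\phi-\sin\phi\cot(j\phi)\le1-\frac{0.6\,\delta}N\le1+\frac{\ln\gamma}N\le\nu .$$

Finally, the left side of (2.4) is at least $(1-0.64\delta)(1+1.28\delta)\ge1+\delta/5$. ∎

## 3 Lower bound

Throughout this section, $\delta\in(0,1/2]$ and $m\ge3N+4$. A rule satisfying Assumption 2.2 and a number $t\ge1$ are given. The hard instance has the form

$$\min\Big\{\frac12\sum_{i=1}^m\|x_i\|^2\ \Big|\ \sum_{i=1}^mx_i=0,\ x_i\in\mathcal X_i\Big\},\tag{3.1}$$

where each $\mathcal X_i\subset\mathbb R^l$ is a polytope containing $0$. Thus $(0,0)$ is a saddle point, $\chi_i\ge0$ and $d^*=0$. Condition (2.2) says that $x_i^k$ is the projection of $g_i^k$ onto $\mathcal X_i$.

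We first prescribe the iterates in response to the rule. We then choose polytopes that produce these iterates, and finally estimate the error.

### 3.1 Prescribing the iterates

Put $a_i^k=\beta_kx_i^k$ and $P_i^k=z^{k-1}-\sum_{j\le i}a_j^k$. The points $P_0^k,\dots,P_m^k$ form a path from $z^{k-1}$ to $z^k$, and prescribing this path prescribes iteration $k$. With $q_k=\beta_k/\beta_{k-1}$, formula (2.1) becomes

$$g_i^k=P_i^k-\beta_k\sum_{j>i}x_j^{k-1}=P_i^k-q_k(P_i^{k-1}-z^{k-1}),\tag{3.2}$$

where the second expression requires $k\ge2$.

We divide the first $3N+4$ blocks, in this order, into

$$\text{block }1,\qquad Z_1,\qquad J_1,\ J_2,\ J_3,\qquad Z_2,\qquad Z_3 .$$

Each zone $Z_j$ consists of $N$ consecutive blocks, and each $J_j$ is a single block. Any further block has $\mathcal X_i=\{0\}$.

The construction uses the constants

$$\lambda=(1+\delta/5)^{1/2},\qquad\omega=\lambda^{1/6},\qquad\eta=\frac{3\ln\omega}{2\ln(\omega/\delta)}\in(0,1),\qquad b_1=\frac{\max\{1/\kappa,7\}}\delta .$$

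It also uses an integer $b_2\ge\max\{b_1/\delta,200\}$, fixed in Lemma 3.4 as a function of $\delta$, and an integer $T\ge8b_2t$. Choose $w_1,\dots,w_T>0$ with $\sum_jw_j^2=1$ and $w_j^2$ proportional to $j^{-1-\eta}+T^{-1}$. Then

$$w_j^2\ge\frac{j^{-1-\eta}+T^{-1}}{2+1/\e.}\Big|_{\e.=\eta}\quad\text{that is,}\quad (2+1/\eta)\,w_j^2\ge j^{-1-\eta}+T^{-1}.\tag{3.3}$$

The multiplier $z^k$ will be a sum of mutually orthogonal components, called *drivers* and *pulses*. Each component contributes its own vectors to the $a_i^k$, and all contributions not listed below are zero. A *new* vector is a unit vector orthogonal to all vectors used so far.

**Drivers.** A driver has a unit direction $e$ and a slope $s>0$. Its *clock* is $\sigma=\langle e,z\rangle/s$. It is born *running*, with $\sigma\ge1$. At iteration $k$, a running driver is treated by the first of the following cases that applies.

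1. If $\beta_k\ge b_2$ and $\sigma\le\beta_k/100$, it is *launched* and becomes a pulse.
2. If $\sigma-\beta_k\ge1$, it contributes $se$ to $x^k_{J_3}$ and keeps running. Its clock drops by $\beta_k$.
3. Otherwise it is *spent*. At every iteration $j\ge k$ it contributes $\langle e,z^{j-1}\rangle e/(1+\beta_j)$ to $x_{J_3}^j$. This vector equals $\langle e,z^j\rangle e$ and lies in $[0,se]$.

**Pulses.** After each of its moves, a pulse sits at a point $Rf$ with $R>0$ and $\|f\|=1$. Its *energy* is $R^2$. There are three moves.

*Launch.* Take new vectors $f,h$. Use coordinates $(e,f,h)$ in units of $\beta_ks/1000$, and put $\xi=1000\sigma/\beta_k\in(0,10]$. The path is

$$(\xi,0,0)\xrightarrow{J_1}(\xi+0.4,\,10,\,9)\xrightarrow{J_2}(\xi+0.8,\,21,\,4)\xrightarrow{J_3}(0,\,20,\,0).\tag{3.4}$$

It ends at $(\beta_ks/50)f$.

*Transfer.* Take new vectors $h,f'$. In $Z_1$, follow the arc of angle $\pi/2$ from $Rf$ to $\gamma Rh$. In $Z_3$, follow the arc of angle $\pi/2$ from $\gamma Rh$ to $\gamma^2Rf'$.

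*Gain.* Take a new vector $f'$. In $Z_2$, follow the arc of radius $(1+\delta)R$ and angle $\psi_\delta$ in the plane $(f,f')$, translated by $-\delta Rf$. This path goes from $Rf$ to $R\,(\gamma^2(1+\delta)^2-\delta^2)^{1/2}f'$.

A pulse launched at iteration $k$ makes a transfer at $k+1$, a gain at $k+2$, and continues to alternate until it lands. The pulses launched at iteration $k$ form a *batch*, whose energy is the sum of their energies.

**Landing.** At each iteration $j=k+3,k+5,\dots$, the batch lands instead of making a transfer if

$$\beta_j<b_1,\qquad\text{or}\qquad\beta_j\le T\ \text{ and the energy of the batch is at least }1.\tag{3.5}$$

Suppose a pulse at $Rf$ lands at iteration $\ell$. Using $T-1$ new vectors, write $f=\sum_{j=1}^Tw_je_j$ with $e_1,\dots,e_T$ orthonormal. Replace the pulse by $T$ drivers with directions $e_j$ and slopes

$$s_j=\frac{Rw_j}{j+\beta_\ell}.\tag{3.6}$$

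Driver $j$ contributes $s_je_j$ to $x_{J_3}^\ell$, so its clock after iteration $\ell$ is exactly $j$.

We start with $T$ orthonormal drivers of slopes $s_j=w_j/j$. We set $z^0=\sum_jw_je_j$ and $x_{J_3}^0=\sum_js_je_j$, and all other $x_i^0$ are zero. This counts as a landing of energy $1$ at iteration $0$, with $\beta_0=0$. In particular $R_0=1$.

Iteration $k$ of this construction depends only on $\beta_1,\dots,\beta_k$, so it can be carried out against the rule. In one iteration, each component creates at most $T$ components and uses at most $T$ new vectors. Hence the dimension $l=T^{t+2}$ suffices, and it can be fixed in advance.

Since $b_2\ge b_1/\delta$, every transfer has $\beta_k\ge b_1$. Consequently, every move has

$$\beta_k\ge\max\{1/\kappa,7\}.\tag{3.7}$$

### 3.2 Fitting polytopes to the iterates

A vector $a$ that a pulse contributes to $a_i^k$, with $i\ne J_3$, is called a *wall*. We assign the segment $[0,a/\beta_k]$ to block $i$.

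To block $J_3$ we assign one set for each driver. If the driver is never launched, the set is $[0,se]$. If it is launched at iteration $k$, the set is the triangle $\operatorname{conv}\{0,se,y\}$, where $y$ is the contribution of the launch to $x_{J_3}^k$.

To block $1$ we assign $[0,u]$, where $u$ is the sum of the positions of all pulses present after iteration $t$.

Let $\mathcal X_i$ be the Minkowski sum of the sets assigned to block $i$, or $\{0\}$ if there are none. The sets assigned to one block lie in mutually orthogonal subspaces. The projection onto $\mathcal X_i$ can therefore be checked one set at a time.

**Lemma 3.1.** Let $e$ be the direction of a driver born at iteration $\ell$.

1. $\langle e,z^j\rangle\ge0$ for all $j$.
2. If $i\le J_3$ and $j<\ell$, then $\langle e,g_i^j\rangle=0$.
3. If $i\ge J_3$ and $j\ge\ell$, then $\langle e,g_i^j\rangle\ge\langle e,z^j\rangle$, with equality for $j>\ell$.
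4. If $i<J_3$ and the driver is running after iteration $j$, then $\langle e,g_i^j\rangle\ge0$.

*Proof.* The first assertion is immediate from the construction. For $\ell\ge1$, the direction $e$ first appears in the gain of iteration $\ell-1$. That move takes place in $Z_2$, after $J_3$, which gives the second assertion.

By Lemma 2.1, the $e$-coordinate increases along that gain. From iteration $\ell$ on, no block after $J_3$ contributes to this coordinate. Formula (3.2) now gives the third assertion.

For $i<J_3$, (3.2) gives $\langle e,g_i^\ell\rangle=(1+q_\ell)\langle e,z^{\ell-1}\rangle$ when $\ell\ge1$. At later iterations after which the driver is running, it gives $\langle e,g_i^j\rangle=\langle e,z^{j-1}\rangle-\beta_js=\langle e,z^j\rangle$. The case $j=0$ holds because $g_i^0=z^0$. ∎

**Lemma 3.2.** For every $i$ and every $0\le j\le t$, the prescribed $x_i^j$ is the projection of $g_i^j$ onto $\mathcal X_i$.

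*Proof.* For a wall $a$ in block $i$ at iteration $k$, it suffices to prove

$$\langle a,g_i^k\rangle\ge\|a\|^2/\beta_k,\qquad\langle a,g_i^j\rangle\le0\quad(j\ne k).\tag{3.8}$$

We use the following consequence of the order of the blocks. If a pulse's next move removes its direction $f$, it does so in blocks that precede those that introduced $f$. Indeed, a launch or a gain is followed by removal in $Z_1$. A direction introduced in $Z_3$ is removed in $Z_2$.

*Walls on arcs.* Let $\Pi$ be the plane of the arc containing $a$, and let $p_n$ be the arc vertex reached in block $i$. Suppose first that the move is not a gain followed by a landing. By the observation above, $P_i^j\perp\Pi$ for $j\ne k$, and $z^j\perp\Pi$ for $j\notin\{k-1,k\}$. So by (3.2), the $\Pi$-component of $g_i^j$ vanishes unless $j\in\{k,k+1\}$.

For $j=k$, this component is that of $P_i^k+q_kz^{k-1}$. It equals

$$p_n+q_kRf\ \text{ in }Z_1,\qquad p_n+(q_k-\delta)Rf\ \text{ in }Z_2,\qquad p_n\ \text{ in }Z_3 .$$

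Since $q_k\ge\delta$, the first inequality in (3.8) follows from (2.3) and (3.7).

For $j=k+1$, the component is that of $-q_{k+1}(P_i^k-z^k)$. It equals $-q_{k+1}p_n$ in $Z_1$, and $-q_{k+1}(p_n-p_N)$ in $Z_2$ and $Z_3$. Its inner product with $a$ is nonpositive by (2.3).

Now suppose the move is a gain towards $f'$ and the pulse lands at $k+1$. The only change is that, for $j>k$, the component has the additional term $\langle f',z^j\rangle f'$. Here $\langle f',z^j\rangle\ge0$ by Lemma 3.1, because $f'$ is a positive combination of driver directions. Also $\langle a,f'\rangle\le0$ by Lemma 2.1. Hence (3.8) still holds.

*Walls of a launch.* In the coordinates and units of (3.4), the two walls are $-(0.4,10,9)$ and $-(0.4,11,-5)$. At both blocks, $g_i^k=P_i^k-(1000,0,0)$. Using $\xi\le10$, we obtain:

| block | $\Vert a\Vert^2$ | $\langle a,g_i^k\rangle$ | $\langle a,P_i^k-z^k\rangle$ |
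|---|---|---|---|
| $J_1$ | $181.16$ | $0.4(999.6-\xi)-181>214$ | $19-0.4(\xi+0.4)>0$ |
| $J_2$ | $146.16$ | $0.4(999.2-\xi)-211>184$ | $9-0.4(\xi+0.8)>0$ |

This proves the first inequality in (3.8).

For $j<k$, the point $g_i^j$ has no $f$- or $h$-component, and its $e$-coordinate is nonnegative by Lemma 3.1. Since $\langle a,e\rangle<0$, we get $\langle a,g_i^j\rangle\le0$.

For $j>k$, both $P_i^j$ and $z^j$ are orthogonal to $e,f,h$. Hence $\langle a,g_i^{k+1}\rangle=-q_{k+1}\langle a,P_i^k-z^k\rangle\le0$, and $\langle a,g_i^j\rangle=0$ for $j>k+1$.

*Block $J_3$.* Consider one driver and its set. Before the driver is born, the relevant component of $g_{J_3}^j$ is zero. While it runs, that component is $s'e$ with $s'\ge s$. Every point of the set has $e$-coordinate at most $s$, so the projection is $se$. Once the driver is spent, the component is $\langle e,z^j\rangle e\in[0,se]$, which is the prescribed contribution.

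At a launch, the component is $g=(0,20,0)$, and $\beta_ky=(\xi+0.8,1,4)$. Since $\|\beta_ky\|^2<134<20\beta_k$, we have $\langle g-y,y\rangle\ge0$. Also $\langle g-y,se\rangle\le0$. Thus $\langle g-y,v-y\rangle\le0$ for all three vertices $v$ of the triangle, and the projection is $y$. After the launch, the component is zero.

*Block 1.* The directions that make up $u$ are introduced at iteration $t$, after block $1$. Hence $\langle u,g_1^j\rangle=0$ for all $j\le t$, and the projection is $0$. ∎

The prescribed sequence is therefore the one that e-ADMM and the given rule generate on (3.1).

### 3.3 Tracking the energy

In this subsection, $c$ and $C$ denote positive constants that depend only on $\delta$. They do not depend on $b_2$, $T$ or $t$.

Let $E_\ell$ be the total energy that lands at iteration $\ell$. Call $\ell$ *good* if $E_\ell\ge1$; in particular, $0$ is good. Put

$$\hat\beta_k=\min\{\beta_k,T\},\qquad S(\ell,k)=\sum_{\ell<j<k}\beta_j .$$

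Call $k$ a *launch time* if $\beta_k\ge b_2$.

**Lemma 3.3.** Let $k>\ell$ be a launch time with $S(\ell,k)\le T/2$. Suppose the batch launched at $k$ has not landed by iteration $j\ge k$. Then its energy after iteration $j$ is at least

$$cE_\ell\,\hat\beta_k^3\,\lambda^{j-k}\,T^{-3}.\tag{3.9}$$

If $\beta_\ell<b_1$, it is also at least

$$cE_\ell\,\hat\beta_k^3\,\lambda^{j-k}\,\big(S(\ell,k)+\hat\beta_k\big)^{-3-\eta}.\tag{3.10}$$

*Proof.* Every landing has $\beta_\ell\le T$. Consider the drivers born at $\ell$ with initial clock $n$. By (3.3) and (3.6), their squared slopes sum to at least $cE_\ell T^{-3}$. If $\beta_\ell<b_1$, the sum is also at least $cE_\ell n^{-3-\eta}$.

At least $\hat\beta_k/200$ integers $n\le T$ satisfy $1\le n-S(\ell,k)\le\hat\beta_k/100$. Before each iteration $i$ with $\ell<i<k$, the clocks of the corresponding drivers are at least $\beta_i+1$. These drivers therefore keep running, and they are launched at $k$.

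A launch creates the energy $(\beta_ks/50)^2$. A transfer multiplies it by $\gamma^4$. By (2.4), a transfer followed by a gain multiplies it by at least $\lambda^2$. Summing over these drivers gives both bounds. ∎

The next lemma says that a rule cannot use up the clocks without creating new energy.

**Lemma 3.4.** There is a choice of $b_2$, depending only on $\delta$, with the following property. Let $0\le t'\le t$, and let $\ell_0$ be the last good iteration not exceeding $t'$. Then at least one of the following holds.

- (A) $\sum_{\ell_0<k\le t'}\beta_k\le T/2$.
- (B) There is a launch time $k\in(\ell_0,t']$ with $S(\ell_0,k)\le T/2$ and $\hat\beta_k\omega^{t'-k}\ge cT$, whose batch has not landed by iteration $t'$.

*Proof.* Suppose (A) fails. The iterations $k\in(\ell_0,t']$ with $S(\ell_0,k)\le T/2$ then have $\sum\hat\beta_k>T/2$. Those that are not launch times contribute at most $b_2t\le T/8$. Let $\mathcal K$ be the set of the remaining ones whose batch lands by iteration $t'$. We claim that

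$$\sum_{k\in\mathcal K}\hat\beta_k<T/8.\tag{3.11}$$

If so, the launch times whose batch has not landed contribute at least $T/4$. Since $\sum_{k\le t'}\omega^{k-t'}\le C$, one of them satisfies (B).

Suppose (3.11) is false. No iteration in $(\ell_0,t']$ is good, so every landing in this interval is due to the first condition in (3.5). The batch of $k\in\mathcal K$ thus lands at the first $\ell(k)>k$ for which $\ell(k)-k$ is odd and $\beta_{\ell(k)}<b_1$.

Put $n_k=\ell(k)-k$ and $B_k=\hat\beta_k\omega^{n_k}\ge b_2$. Because the rule is gradual, $\beta_k\le b_1\delta^{-n_k}$. Hence $B_k\le b_1(\omega/\delta)^{n_k}$, and the definition of $\eta$ gives

$$\hat\beta_k^3\lambda^{n_k}=B_k^3\,\omega^{3n_k}\ge cB_k^{3+2\eta}.\tag{3.12}$$

Group the elements of $\mathcal K$ by their landing iteration, and keep from each group one element with the largest $B_k$. The sum of $\hat\beta_k$ over a group is at most $C$ times this $B_k$. The elements kept therefore have $\sum B_k\ge cT$.

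Sort them by the parity of $k$ and by the integer $i$ with $2^i\le B_k<2^{i+1}$. Since $\sum_ii^{-2}$ converges, some class $k_1<\dots<k_n$ has $\sum_jB_{k_j}\ge cT/i^2$. Thus

$$T\le Ci^2n2^i.\tag{3.13}$$

Put $\ell_j=\ell(k_j)$. Two launch times $k<k'$ of the same parity with $k'<\ell(k)$ have the same landing iteration. Consequently,

$$\ell_0<k_1<\ell_1<k_2<\dots<k_n<\ell_n\le t'.$$

The numbers $S_j=S(\ell_{j-1},k_j)$ sum to at most $T/2$. By (3.9), (3.12) and (3.13),

$$E_{\ell_1}\ge c\,2^{2\eta i}\,i^{-6}n^{-3}.$$

For $j\ge2$, (3.10) and (3.12) give

$$E_{\ell_j}\ge cE_{\ell_{j-1}}\,2^{(3+2\eta)i}\,(S_j+2^{i+1})^{-3-\eta}.$$

If $n\ge2$, then (3.13) and the inequality of arithmetic and geometric means give

$$\prod_{j=2}^n(S_j+2^{i+1})\le(Ci^22^i)^{n-1}.$$

Multiplying these estimates, we obtain for every $n\ge1$

$$E_{\ell_n}\ge n^{-3}\big(c\,2^{\eta i}\,i^{-8}\big)^n .$$

Choose $b_2$ so large that $c\,2^{\eta i}i^{-8}\ge8$ whenever $2^{i+1}>b_2$. Then $E_{\ell_n}\ge8^n/n^3\ge1$, so $\ell_n$ is good. This contradicts the choice of $\ell_0$ and proves (3.11). ∎

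**Lemma 3.5.** There is a point $y\in\mathcal X_{J_3}$ with $\|y\|\le1$ such that, for every $t'\le t$ at which (A) holds,

$$\langle y,z^{t'}\rangle-\tfrac12\|y\|^2\ge c/T,\qquad\|r^{t'}\|\ge c/T .$$

*Proof.* For each good $\ell$, consider the drivers born at $\ell$ with initial clock at least $3T/4$. Let $W_\ell$ be the sum of their squared slopes, and let $y_\ell=E_\ell^{-1}\sum se$, summed over these drivers. By (3.3) and (3.6),

$$cE_\ell/T^2\le W_\ell\le2E_\ell/T^2 .$$

The vectors $y_\ell$ are mutually orthogonal and satisfy $\|y_\ell\|^2\le2/T^2$. By Lemma 3.1, $\langle y_\ell,z^j\rangle\ge0$ for all $j$.

If (A) holds at $t'$, the selected drivers born at $\ell_0$ are still running, with clocks at least $T/4$. Hence $\|r^{t'}\|^2\ge W_{\ell_0}$ and $\langle y_{\ell_0},z^{t'}\rangle\ge c/T$.

Take $y=\epsilon\sum_\ell y_\ell$ with $\epsilon\in(0,1]$. Then $y\in\mathcal X_{J_3}$ and $\frac12\|y\|^2\le\epsilon^2(t+1)/T^2\le\epsilon^2/T$. A sufficiently small constant $\epsilon$ gives the assertion. ∎

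### 3.4 Main result

**Theorem 3.1.** Let $\delta\in(0,1/2]$, $m\ge3\lceil8/\delta\rceil+4$ and $t\ge1$. Let the penalties be chosen by a rule that satisfies Assumption 2.2.

1. There are an instance of (3.1) and a starting point satisfying Assumption 2.1, with $L=m$ and $R_0=1$, for which
$$d(z^t)-d^*\ge c_\delta/t .$$
2. Suppose in addition that the rule always keeps $\beta_k\le Kt$ for a constant $K$. Then the instance can be chosen so that
$$d(\bar z)-d^*\ge c_{\delta,K}/t,\qquad\min_{0\le k\le t}\|r^k\|\ge c_{\delta,K}/t$$
for every convex combination $\bar z$ of $z^0,\dots,z^t$.

The positive constants $c_\delta$ and $c_{\delta,K}$ depend only on their subscripts.

*Proof.* 1) Take $T=8b_2t$ and apply Lemma 3.4 with $t'=t$. In case (A), Lemma 3.5 gives $d(z^t)\ge\chi_{J_3}(z^t)\ge c/T$. In case (B), (3.9) gives

$$\|u\|^2\ge c\big(\hat\beta_k\omega^{t-k}/T\big)^3\ge c .$$

Then $d(z^t)\ge\chi_1(z^t)\ge\frac12\|u\|^2\ge c$.

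2) Take $T=Mt$ with an integer $M\ge\max\{8b_2,K\}$. Suppose (B) holds at some $t'$. Then $\omega^{t'-k}\ge cM/K$. For large $M$, there is a $j\in\{t'-1,t'\}$ with $j-k$ odd and $j\ge k+3$.

By (3.9), the energy of the batch after iteration $j-1$ is at least

$$c\,\hat\beta_k^3\,\omega^{6(t'-k)}T^{-3}\ge c\,\omega^{3(t'-k)}\ge c(M/K)^3 .$$

This is at least $1$ for large $M$. Since $\beta_j\le T$, the batch lands at $j$ by (3.5), contrary to (B).

Hence, for $M$ large in terms of $\delta$ and $K$, (A) holds at every $t'\le t$. Lemma 3.5 gives the bound on $\|r^k\|$. Its first inequality is affine in $z^{t'}$, so

$$d(\bar z)\ge\langle y,\bar z\rangle-\tfrac12\|y\|^2\ge c/T .$$

∎

**Remark 3.1.** The ergodic rate in [13, Section 4] is measured by

$$\sup_{(x,z)\in\mathcal D}\{\mathcal L_0(\bar x,z)-\mathcal L_0(x,\bar z)\}$$

for a compact set $\mathcal D$. Let $\mathcal D$ contain the unit ball of $\mathcal X_1\times\dots\times\mathcal X_m\times\mathbb R^l$. Take $z=0$, $x_{J_3}=y$, and all other $x_i=0$. The expression in braces is then at least $\langle y,\bar z\rangle-\frac12\|y\|^2$. So part 2 bounds this measure from below by $c_{\delta,K}/t$. The averaging weights are arbitrary and may be chosen after the run.

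## 4 Upper bounds

We return to the general model (1.1), with $m\ge2$, Assumption 2.1 and $L>0$. Put

$$\rho=1+\sqrt2,\qquad\alpha=\log_2\rho,\qquad\tau=\frac1{4L}.$$

We show that a constant penalty attains the order in Theorem 3.1. We then show that the condition on $m$ and $\delta$ in that theorem is sharp up to a constant factor.

### 4.1 Estimates for one iteration

The affine function $d_k(p)=\langle p,r^k\rangle-\theta(x^k)$ is a minorant of $d$. Define

$$\Delta_k=d-d_k\ge0,\qquad v_k=d_k(z^k),\qquad\varepsilon_k=\Delta_k(z^k),$$

$$Q_k=\sum_i\mu_i\|x_i^k-x_i^{k-1}\|^2,\qquad D_k^2=\sum_i\|A_i(x_i^k-x_i^{k-1})\|^2 .$$

**Lemma 4.1.** Let $x^{k-1}\in\mathcal X_1\times\dots\times\mathcal X_m$ and $z^{k-1}$ be arbitrary. For all $p\in\mathbb R^l$ and $a,a'>0$,

$$\tfrac12\|z^k-p\|^2+\beta_k(v_k-d(p))+\tfrac12\beta_k^2\|r^k\|^2+\beta_k\Delta_k(p)=\tfrac12\|z^{k-1}-p\|^2,\tag{4.1}$$

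$$v_k\ge v_{k-1}-\tfrac12\beta_k\big(\|r^{k-1}\|^2+\|r^k\|^2-D_k^2\big),\tag{4.2}$$

$$\|g_i^k-z^k\|\le\beta_k\sqrt{LQ_k},\qquad\varepsilon_k\le\tfrac12\beta_k^2L^2Q_k,\tag{4.3}$$

$$a\Delta_k(p)+a'\Delta_{k-1}(p)\ge\frac{aa'}{2(a+a')}Q_k.\tag{4.4}$$

*Proof.* For (4.1), expand $z^{k-1}-p=(z^k-p)+\beta_kr^k$ and use $\langle r^k,z^k-p\rangle=v_k-d_k(p)$.

The $i$-th subproblem lowers $\mathcal L_{\beta_k}(\cdot,z^{k-1})$ by at least $\frac12\beta_k\|A_i(x_i^k-x_i^{k-1})\|^2$. Summing over $i$ and using $d_k(z^{k-1})=v_k+\beta_k\|r^k\|^2$ gives (4.2).

The first bound in (4.3) follows from (2.1) and the Cauchy–Schwarz inequality. By (2.2), $d_k$ is the sum of $-\langle\cdot,b\rangle$ and the tangents of the $\chi_i$ at the points $g_i^k$. The smoothness of the $\chi_i$ then gives the second bound.

Finally, let $x(p)$ minimize $\mathcal L_0(\cdot,p)$ over $\mathcal X_1\times\dots\times\mathcal X_m$. Strong convexity gives $\Delta_j(p)\ge\frac12\sum_i\mu_i\|x_i^j-x_i(p)\|^2$ for $j=k-1,k$. This implies (4.4). ∎

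### 4.2 A constant penalty

Put $H_k=\frac12\|z^k-z^*\|^2+\frac\tau\rho\Delta_k(z^*)$. By Assumption 2.1, $d_0$ is tangent to $d$ at $z^0$. Hence $\Delta_0(z^*)\le LR_0^2/2$ and $H_0\le0.552R_0^2$.

Suppose $\beta_k=\tau$. Then (4.3) gives $\varepsilon_k\le Q_k/32$. Use (4.1) with $p=z^*$, and (4.4) with $a=\tau-\tau/\rho$ and $a'=\tau/\rho$. Since $\frac1{2\rho}(1-\frac1\rho)-\frac1{32}>\frac1{12}$, we obtain

$$H_k+\tau G_k\le H_{k-1},\qquad\text{where }G_k:=d(z^k)-d^*+Q_k/12.\tag{4.5}$$

**Theorem 4.1.** Under Assumption 2.1, the constant penalty $\beta_k=\tau$ gives $d(z^t)-d^*\le3LR_0^2/t$.

*Proof.* By (4.5), it suffices to show that $G_k$ is nonincreasing for $k\ge1$. Let $k\ge2$. By (2.2), strong convexity and (4.3),

$$\sqrt{Q_k}\le\sqrt L\max_i\|g_i^k-g_i^{k-1}\|\le\tau\sqrt L\,\|r^k\|+\tfrac14\sqrt{Q_k}+\tfrac14\sqrt{Q_{k-1}} .$$

Hence $Q_k\le\frac89\tau\|r^k\|^2+\frac29Q_{k-1}$. Also,

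$$d(z^k)=d_k(z^{k-1})-\tau\|r^k\|^2+\varepsilon_k\le d(z^{k-1})-\tau\|r^k\|^2+Q_k/32 .$$

These two inequalities give $G_k\le G_{k-1}$. ∎

### 4.3 Acceleration with cuts by the factor $2m$

Put $q=1/(2m)$. A *cascade* of total $B$ is a finite sequence of penalties with sum $B$, in which each term is $q$ times the preceding one. The next lemma shows that a cascade satisfies almost the same inequality as one subgradient step of length $B$.

**Lemma 4.2.** Let $\beta_1,\dots,\beta_n$ be a cascade of total $B$, applied from any $x^0\in\mathcal X_1\times\dots\times\mathcal X_m$ and any $z^0$. Then, for all $p$,

$$\tfrac12\|z^n-p\|^2+B(v_0-d(p))+\beta_n\Delta_n(p)\le\tfrac12\|z^0-p\|^2+\tfrac12B^2\|r^0\|^2+\tfrac13B\varepsilon_0.\tag{4.6}$$

*Proof.* Let $S_k=\sum_{j>k}\beta_j$ and

$$\Phi_k=\|z^k-p\|^2+2S_k(d(p)-v_k)+S_k^2\|r^k\|^2 .$$

By (4.1) and (4.2),

$$\Phi_k-\Phi_{k-1}\le S_{k-1}S_k\big(\|r^k\|^2-\|r^{k-1}\|^2\big)-\beta_k^2D_k^2-2\beta_k\Delta_k(p).\tag{4.7}$$

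We bound the first term on the right, using $S_{k-1}\le\beta_k/(1-q)$ and $S_k\le q\beta_k/(1-q)$.

For $k=1$, combine (4.2) with $v_1+\beta_1\|r^1\|^2=d_1(z^0)\le v_0+\varepsilon_0$. This gives $\|r^1\|^2-\|r^0\|^2\le2\varepsilon_0/\beta_1$. Since $q\le1/4$, the first term is at most $\frac23B\varepsilon_0$.

For $k\ge2$, put $y_i^k=A_i(x_i^k-x_i^{k-1})$. By (2.2), $\sum_i\langle y_i^k,g_i^k-g_i^{k-1}\rangle\ge0$. Substitute (2.1) and use $2\sum_{i<j}\langle y_i^k,y_j^k\rangle=\|r^k-r^{k-1}\|^2-D_k^2$. We obtain

$$\|r^k\|^2-\|r^{k-1}\|^2\le-D_k^2-\frac{2\beta_{k-1}}{\beta_k}\sum_{i<j}\langle y_i^k,y_j^{k-1}\rangle\le\frac{\beta_{k-1}}{\beta_k}\sqrt{2m(m-1)}\,D_kD_{k-1}.$$

For $m\ge2$ we have $q\sqrt{2m(m-1)}\le1-1/m\le(1-q)^2$. So the first term in (4.7) is at most $(\beta_kD_k)(\beta_{k-1}D_{k-1})$. The sum of these products is at most $\sum_k\beta_k^2D_k^2$. Summing (4.7) over $k$ proves (4.6). ∎

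For $B\ge\tau/\rho$, let $\mathcal C(B)$ be the shortest cascade of total $B$ whose last term is at most $\tau/q$. The last term of the cascade with $n$ terms is $Bq^{n-1}(1-q)/(1-q^n)$. Increasing $n$ by one multiplies it by at least $q/(1+q)$. Hence the last term of $\mathcal C(B)$ lies in $[\tau/\rho,\tau/q]$. Define

$$\pi_0=(\tau),\qquad\pi_{j+1}=\big(\pi_j,\ \mathcal C(\rho^{j-1}\tau),\ \pi_j\big).\tag{4.8}$$

Each $\pi_j$ is $q$-gradual, begins and ends with $\tau$, and has sum $\rho^j\tau$. The cascade in (4.8) has at most $j+1$ terms. By induction, $\pi_j$ has at most $3\cdot2^j-j-2$ terms.

**Lemma 4.3.** Apply $\pi_j$ from any $x^0\in\mathcal X_1\times\dots\times\mathcal X_m$ and any $z^0$. Let $S=\rho^j\tau$, and let primes denote the quantities at the end. Then, for all $p$,

$$\tfrac12\|z'-p\|^2+S(v'-d(p))+\tfrac12S^2\|r'\|^2+\tfrac92S\varepsilon'\le\tfrac12\|z^0-p\|^2+\tfrac\tau\rho\Delta_0(p).\tag{4.9}$$

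*Proof.* For $j=0$, use (4.1), (4.3), and (4.4) with $a=\tau$ and $a'=\tau/\rho$. The assertion follows because $\frac1{2(\rho+1)}>\frac92\cdot\frac1{32}$.

Assume (4.9) for $\pi_j$, and put $B=S/\rho$. In $\pi_{j+1}$, let primes refer to the end of the first copy of $\pi_j$, and double primes to the end of the second. Add (4.6) for the cascade to (4.9) for the second copy. The last term of the cascade is at least $\tau/\rho$, so

$$\tfrac12\|z''-p\|^2+B(v'-d(p))+S(v''-d(p))+\tfrac12S^2\|r''\|^2+\tfrac92S\varepsilon''\le\tfrac12\|z'-p\|^2+\tfrac12B^2\|r'\|^2+\tfrac13B\varepsilon'.\tag{4.10}$$

Adding the cases $p=z'$ and $p=z''$ gives

$$(S-B)(v''-v')-(S+B)(\varepsilon'+\varepsilon'')+S^2\|r''\|^2+9S\varepsilon''\le B^2\|r'\|^2+\tfrac23B\varepsilon'.\tag{4.11}$$

Now add (4.9) for the first copy, (4.10), and $\rho$ times (4.11). We use

$$1+2\rho=\rho^2,\qquad\rho(S-B)=S+B,\qquad2S+B=\rho S .$$

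The terms in $v'$ and $\|r'\|^2$ cancel. On the left, the remaining coefficients are:

- $\rho S$ for $v''-d(p)$;
- $\frac12\rho^2S^2$ for $\|r''\|^2$;
- $(\frac72-\frac43\rho)S>0$ for $\varepsilon'$;
- $(\frac92\rho^2-\rho-1)S\ge\frac92\rho S$ for $\varepsilon''$.

This proves (4.9) for $\pi_{j+1}$. ∎

**Theorem 4.2.** Let $m\ge2$ and $t\ge3$, and suppose Assumption 2.1 holds. There is a $1/(2m)$-gradual schedule of $t$ penalties, depending only on $m$, $L$ and $t$, for which

$$d(z^t)-d^*\le\frac{22LR_0^2}{t^\alpha},\qquad\|r^t\|\le\frac{42LR_0}{t^\alpha},\qquad|\theta(x^t)-\theta(x^*)|\le\frac{22LR_0^2+42LR_0\|z^*\|}{t^\alpha}.$$

*Proof.* Choose $j$ with $3\cdot2^j\le t<3\cdot2^{j+1}$. Precede $\pi_j$ by as many penalties $\tau$ as are needed to reach length $t$. By (4.5), these do not increase $H_k$.

Inequality (4.9) with $p=z^*$ then gives

$$\tfrac12\|z^t-z^*\|^2+S(d(z^t)-d^*)+\tfrac12S^2\|r^t\|^2+\tfrac72S\varepsilon_t\le0.552R_0^2,$$

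where $S\ge\tau(t/6)^\alpha\ge t^\alpha/(39.1L)$. This yields the first two bounds. It also yields

$$0\le\Delta_t(z^*)\le\varepsilon_t+\|r^t\|\,\|z^t-z^*\|\le0.552R_0^2/S .$$

The third bound follows from $\theta(x^t)-\theta(x^*)=\Delta_t(z^*)+\langle z^*,r^t\rangle$. ∎

**Remark 4.1.** Fix $m\ge56$ and $\delta\in(0,1]$. Consider the worst-case last-iterate dual gap over all dimensions and all instances satisfying Assumption 2.1 with $L=m$ and $R_0\le1$. Minimize it over the rules in Assumption 2.2, allowing them to know the moduli. By Theorems 3.1, 4.1 and 4.2, the result is

$$\Theta(1/t)\quad\text{if }\delta\ge28/m,\qquad\qquad O(t^{-\alpha})\quad\text{if }\delta\le1/(2m).$$

The implied constants may depend on $m$. For the first case, apply Theorem 3.1 with $28/m$ in place of $\delta$.

## 5 Conclusions

For strongly convex problems with many blocks, the order $1/t$ obtained by Tao and Yuan with a constant penalty cannot be improved by deterministic gradual tuning. This holds for the last-iterate dual gap, and for arbitrary ergodic averages when the penalties are $O(t)$. For the last iterate, the obstruction disappears once the penalty may be cut by a factor of order $m$ in one iteration.

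The lower bound needs at least $52$ blocks and uses a dimension that grows at least exponentially with $t$. It does not cover randomized rules, or rules that discard trial iterations. We do not know the best constant between $1/2$ and $28$ in Remark 4.1, nor whether a similar bound holds for three blocks.
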